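# Sharp error floors for distributed gradient methods with sparsified directed communication and unequal transmission probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the constant step-size distributed gradient method when each node stays silent with probability at most $q$, independently across nodes and iterations. The probabilities are deterministic but may depend on the node and the iteration. The costs are smooth and $\mu$-strongly convex, the step size $\alpha$ has a fixed stability margin, and the weight matrix is symmetric with spectral gap at least $\gamma$. Errors are measured from the limit of the always-communicating method, relative to the heterogeneity of the costs. For unidirectional communication and $q\le c(\alpha\mu+\gamma)^{1/4}$, we prove that the worst-case limiting root mean square error has order
$$q+\sqrt{\alpha\mu q}+\frac{q^2}{\sqrt{\alpha\mu+\gamma}}.$$
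The constants depend only on the condition number and the stability margin. For $q\ge 11(\alpha\mu+\gamma)^{1/4}$, we construct networks on which the error grows polynomially with the number of nodes, although all nodes transmit with the same long-run frequency. With bidirectional communication, or with equal probabilities, the first two terms bound the error for all $q$ below a constant.

**Keywords:** Distributed optimization, Communication sparsification, Error floor, Lower bounds

## 1 Introduction

Distributed optimization methods often run with only part of their communication links active, either to save resources or because transmissions fail. If the inactivity persists, a constant step-size method generally reaches only a neighborhood of its usual limit. We call the size of this neighborhood the error floor.

Fodor, Jakovetić, Krejić, Krklec Jerinkić and Škrbić [1] compare two ways of handling silent nodes. Under the *unidirectional* rule, a node uses every message it receives. Under the *bidirectional* rule, it uses a message only if it has also transmitted. For the unidirectional gradient method with a common transmission probability of at least $1-q$, Theorem 2.1(c) of [1] states the floor $2nC_1q^2/(\alpha\mu)$. Here $n$ is the number of nodes and $C_1$ is an assumed bound on the expected norm of the iterates.

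The argument in [1] supports this bound with $q$ in place of $q^2$ (see Subsection 3.1). It uses only an upper bound on each node's probability of silence, so it also covers probabilities that differ between nodes, as they do when silence is caused by failures.

We determine how far this bound can be improved. Our goals are: 1) to find the exact order of the floor in $q$, the step size and the spectral gap; 2) to decide when the dependence on $n$ can be removed; and 3) to quantify the difference between the two rules. Table 1 summarizes the results. None of them assumes bounded iterates.

**Table 1** Worst-case relative floor over all connected networks under Assumption 2.1, with $\eta=\alpha\mu$. Constants depend on the condition number and the stability margin.

| Rule | Probabilities | Range | Floor |
|---|---|---|---|
| Bidirectional | may differ across nodes | $q\le c$ | $\Theta(q+\sqrt{\eta q})$ |
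| Unidirectional | equal across nodes | $q\le c$ | $\Theta(q+\sqrt{\eta q})$ |
| Unidirectional | may differ across nodes | $q\le c\eta^{1/4}$ | $\Theta(q+\sqrt{\eta q}+q^2/\sqrt\eta)$ |
| Unidirectional | may differ across nodes | $q\ge 11\eta^{1/4}$ | unbounded in $n$ |

The last two rows come from a simple pattern. All nodes follow the periodic probability sequence $1-q,1,1,\dots$, with iteration counters that differ by at most two. The resulting wave carries the estimates through the network at a speed of order $q^2$. Our upper bound shows that, in the range of the third row, no network or schedule is worse by more than a constant factor.

Subsection 1.1 reviews earlier work. The model and the algorithms are given in Subsections 2.1 and 2.2. Subsection 2.3 states the theorems and proves the upper bounds, and Subsection 2.4 proves the lower bounds. Section 3 discusses consequences, and Section 4 concludes.

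### 1.1 Related work

Distributed gradient methods with randomly idling nodes are studied in [2], and the unidirectional variant considered here is analyzed in [1]. Many analyses of random communication require the expected weight matrix to be doubly stochastic. Examples are the accuracy bounds for averaging in [3], the convergence theory in [4], and the treatment of link failures with symmetric success probabilities in [5]. Unequal probabilities violate this requirement under the unidirectional rule.

Unbalanced communication is known to cause bias. Morral, Bianchi and Fort [6] show that, with identically distributed weight matrices and vanishing steps, the limit points are critical points of a reweighted sum of the costs. They also quantify the extra variance caused by matrices that are doubly stochastic only in expectation. These two effects are the counterparts of our terms $q$ and $\sqrt{\eta q}$. Bias under unknown, time-varying probabilities is studied for federated learning in [7], and a different algorithm for time-varying row-stochastic networks is developed in [8].

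The drift behind our third term is known in the theory of time-inhomogeneous Markov chains. Oscillating conductances can destroy stability and produce ballistic motion [9–11]. In particular, Remark 1.10 of Dembo, Huang and Zheng [11] gives a walk whose speed is of second order in the perturbation. Slow consensus caused by fluctuating degrees is discussed in [12]. Our examples realize this mechanism through transmission probabilities alone. The proofs also use two standard devices, periodic correctors and time-weighted energy estimates, and they compare noise with dissipation as in [3].

To our knowledge, the matching bounds on the floor are new, including the upper bound that is uniform over networks, schedules and strongly convex costs.

## 2 Methods

### 2.1 Optimization and network models

A connected undirected network of $n\ge2$ nodes aims to minimize $\sum_i f_i(x)$ over $x\in\mathbb R^s$. Let $x^*$ be the minimizer. The weight matrix $W$ is symmetric and doubly stochastic. Its positive entries are those on the diagonal and on the edges, and its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$.

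Matrices of order $n$ act blockwise on $\mathbb R^{ns}$. Put $\Lambda=I-W$, $F(x)=\sum_if_i(x_i)$, and $\|x\|_P^2=x^TPx$ for $P\succeq0$. In particular,
$$\|x\|_\Lambda^2=\sum_{i<j}W_{ij}\|x_i-x_j\|^2 .$$
As in [1], the reference point $x^\bullet$ is the minimizer of $F(x)+\|x\|_\Lambda^2/(2\alpha)$. It satisfies
$$\Lambda x^\bullet+\alpha\nabla F(x^\bullet)=0. \tag{1}$$

### 2.2 Algorithmic framework

Let $z_i^k\in\{0,1\}$ indicate whether node $i$ transmits at iteration $k$. From a deterministic starting point, the nodes iterate
$$x_i^{k+1}=x_i^k-\alpha\nabla f_i(x_i^k)-\sum_{j\ne i}W_{ij}\,\xi_{ij}^k\,(x_i^k-x_j^k). \tag{2}$$
The unidirectional rule is $\xi_{ij}^k=z_j^k$, and the bidirectional rule is $\xi_{ij}^k=z_i^kz_j^k$.

Write (2) as $x^{k+1}=W_kx^k-\alpha\nabla F(x^k)$, and define
$$M_k=E[W_k],\qquad B_k=M_k-W,\qquad N_k=W_k-M_k.$$
We call the communication *balanced* if the rule is bidirectional, or if at each iteration all nodes have the same transmission probability.

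### 2.3 Convergence analysis

Fix $\kappa\ge1$ and $\sigma\in(0,1/6]$. Throughout, $c$ and $C$ denote small and large positive constants that depend only on $\kappa$ and $\sigma$. Their values may change between occurrences.

**Assumption 2.1.**

*(a) Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i\preceq LI$ with $\mu>0$ and $L=\kappa\mu$.*

*(b) The step size satisfies $0<\alpha L<1/2$ and $\alpha L\le1+\lambda_n-\sigma$.*

*(c) The spectral gap satisfies $1-\lambda_2\ge\gamma$, where $\gamma\in[0,1/2]$.*

*(d) The $z_i^k$ are mutually independent, and $p_i^k=\mathrm{Prob}(z_i^k=1)\ge1-q$, where $q\in(0,1)$.*

Part (b) is the step-size condition of [1], with its margin $\sigma$ made explicit. The choice $\gamma=0$ places no restriction on the gap. Set
$$\eta=\alpha\mu,\qquad \rho=1-\eta,\qquad \nu=\eta+\gamma\le1.$$
The heterogeneity of the costs and the error floor are
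$$R=\frac1\mu\Big(\sum_i\|\nabla f_i(x^*)\|^2\Big)^{1/2},\qquad \mathcal E=\limsup_{k\to\infty}\big(E\|x^k-x^\bullet\|^2\big)^{1/2}.$$
An *instance* consists of a network, costs, probabilities and a starting point that satisfy Assumption 2.1. All instances in our lower bounds have scalar quadratic costs and $R>0$.

**Theorem 2.1.** *Consider the unidirectional rule. Let $0<\eta<1/(2\kappa)$, $0\le\gamma\le1/2$, $0<q<1$, and put*
$$\delta=q+\sqrt{\eta q}+q^2/\sqrt\nu .$$

*(a) If $q\le c\nu^{1/4}$, every instance satisfies $\mathcal E\le C\delta R$.*

*(b) Some instance satisfies $\mathcal E\ge c\min\{1,\delta\}R$.*

*(c) If $q\ge11\nu^{1/4}$, there are instances with arbitrarily large $n$ such that*
$$\liminf_{k\to\infty}E\|x^k-x^\bullet\|\ \ge\ \frac{\eta q}{6}\,n^{1/2-1700\eta/q^4}\,R. \tag{3}$$
*In these instances, each sequence $(p_i^k)_k$ is a shift of the 3-periodic sequence $1-q,1,1,\dots$*

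**Theorem 2.2.** *Let $\eta,\gamma,q$ be as in Theorem 2.1, and let the communication be balanced.*

*(a) If $q\le c$, every instance satisfies $\mathcal E\le C(q+\sqrt{\eta q})R$.*

*(b) If $\gamma\le\eta$, then for either rule some instance with $p_i^k\equiv1-q$ satisfies $\mathcal E\ge\frac18\max\{q,\sqrt{\eta q}\}R$.*

Since $\delta\le3$ when $q\le\nu^{1/4}$, parts (a) and (b) of Theorem 2.1 match. The exponent in (3) always exceeds $3/8$, and it tends to $1/2$ as $\eta/q^4\to0$.

We prove the two upper bounds together, using the following notation:

- For Theorem 2.1(a), put $\chi=1$ and $\varepsilon=q\nu^{-1/4}$.
- For Theorem 2.2(a), put $\chi=0$ and $\varepsilon=q$.

In both cases $q\le\varepsilon$. For the rest of this subsection, Assumption 2.1 holds and $\varepsilon\le c$. We must show that $\mathcal E\le C\delta_\chi R$, where $\delta_\chi=q+\sqrt{\eta q}+\chi q^2/\sqrt\nu$.

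Let $\Pi$ be the orthogonal projection onto the complement of the consensus vectors. Since $I-W^2=\Lambda(I+W)\succeq\sigma\Lambda$, we have
$$\|Wx\|^2\le\|x\|^2-\sigma\|x\|_\Lambda^2,\qquad \|Wx\|_\Lambda^2\le\|x\|_\Lambda^2-\sigma\|\Lambda x\|^2 . \tag{4}$$
Also, $\gamma\|\Pi x\|^2\le\|x\|_\Lambda^2\le2\|x\|^2$.

Let $\mathcal A$ be the set of symmetric matrices with spectrum in $[\eta,\kappa\eta]$. For any $x,y$, integrating the Hessian gives $\alpha(\nabla F(x)-\nabla F(y))=A(x-y)$ with $A\in\mathcal A$. Every $A\in\mathcal A$ satisfies $0\preceq\Lambda+A\preceq(2-\sigma)I$, and hence
$$\|(W-A)x\|^2\le(1-\sigma\eta)\|x\|^2-\sigma\|x\|_\Lambda^2. \tag{5}$$

**Lemma 2.3.** *We have*
$$\|x^\bullet\|_\Lambda^2\le\eta^2R^2/\nu\le\eta R^2,\qquad\|\Lambda x^\bullet\|\le(1+\kappa)\eta R. \tag{6}$$
*Moreover, for all $k$ and all deterministic $x,y$,*
$$\|B_kx\|\le3q\|x\|_\Lambda,\qquad E\|N_kx\|^2\le4q\|x\|_\Lambda^2, \tag{7}$$
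$$|\langle y,B_kx\rangle|\le2q\|y\|_\Lambda\|x\|_\Lambda+\chi q\|y\|\|\Lambda x\|. \tag{8}$$

*Proof.* Let $\Delta=x^\bullet-\mathbf 1\otimes x^*$ and $g=\nabla F(\mathbf 1\otimes x^*)$. Then $\Pi g=g$ and $\alpha\|g\|=\eta R$. By (1), $(\Lambda+A)\Delta=-\alpha g$ for some $A\in\mathcal A$. Taking the inner product with $\Delta$ gives
$$\nu\|\Pi\Delta\|^2\le\|x^\bullet\|_\Lambda^2+\eta\|\Delta\|^2\le\eta R\|\Pi\Delta\|.$$
The middle expression is therefore at most $\eta^2R^2/\nu$, and in particular $\|\Delta\|\le R$. Together with $\Lambda x^\bullet=-\alpha g-A\Delta$, this proves (6).

Block $i$ of $(W_k-W)x$ equals $\sum_{j\ne i}W_{ij}(1-\xi_{ij}^k)(x_i-x_j)$, and $E[1-\xi_{ij}^k]\le2q$. The Cauchy–Schwarz inequality in each block gives $\|B_kx\|^2\le8q^2\|x\|_\Lambda^2$ and $E\|(W_k-W)x\|^2\le4q\|x\|_\Lambda^2$. This proves (7).

Next, write
$$W_k-W=\sum_i(1-z_i^k)V_i-Q_k. \tag{9}$$
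For the unidirectional rule, $Q_k=0$ and $(V_ix)_j=W_{ij}(x_j-x_i)$, so that
$$\langle y,V_ix\rangle=\sum_jW_{ij}\langle y_i-y_j,x_i-x_j\rangle-\langle y_i,(\Lambda x)_i\rangle. \tag{10}$$
For the bidirectional rule, $V_i$ is given by (10) without the last term, and $Q_k$ is the Laplacian with edge weights $W_{ij}(1-z_i^k)(1-z_j^k)$.

For $\chi=1$, (8) follows by multiplying (10) by $1-p_i^k$ and summing over $i$. For $\chi=0$, the matrix $B_k$ is symmetric with $0\preceq B_k\preceq2q\Lambda$, which also gives (8). □

The last term of (8) is the main difficulty, because the dissipation $\|y\|_\Lambda^2$ does not control $\|y\|$. The next lemma handles it by using both inequalities in (4). Let $\Phi_{t,j}=M_{t+j-1}\cdots M_t$, with $\Phi_{t,0}=I$.

**Lemma 2.4.** *For all $t,j\ge0$,*
$$\rho^{j/2}\|\Phi_{t,j}-W^j\|\le C\varepsilon. \tag{11}$$
*There are also deterministic symmetric matrices $P_t=I+Y_t$ such that*
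$$\|Y_t\|\le C\varepsilon\le\tfrac12,\qquad M_t^TP_{t+1}M_t=W^2+Y_t/\rho. \tag{12}$$

*Proof.* By (4), (7) and (8),
$$\big|\|M_kx\|^2-\|Wx\|^2\big|\le13q\|x\|_\Lambda^2+2\chi q\|x\|\|\Lambda x\|. \tag{13}$$
Fix $t$ and $y$, and put
$$y^j=\Phi_{t,j}y,\qquad a_j=\|\Pi y^j\|^2,\qquad b_j=\|y^j\|_\Lambda^2,\qquad d_j=\|\Lambda y^j\|^2.$$
Each $M_k$ fixes the consensus vectors, so $a_{j+1}\le\|M_{t+j}\Pi y^j\|^2$. Thus (4), (7) and (13) give
$$a_{j+1}\le a_j-(\sigma-13q)b_j+2\chi q\sqrt{a_jd_j}, \tag{14}$$
$$b_{j+1}\le b_j-\sigma d_j+6q\sqrt{b_jd_j}+18q^2b_j\le\Big(1+\frac{36q^2}\sigma\Big)b_j-\frac\sigma2d_j. \tag{15}$$

We first show that
$$\sum_j\rho^jb_j\le C\|y\|^2,\qquad\chi q\sum_j\rho^{j/2}\sqrt{d_j}\le C\varepsilon\|y\|. \tag{16}$$
For $\chi=0$, it suffices to sum (14). For $\chi=1$, define
$$J=\nu^{-1/2},\qquad K_j=\min\{j+1,J\},\qquad X_j=a_j+\frac\sigma8K_jb_j.$$
Then $q^2J=\varepsilon^2$ and $K_j\le K_{j+1}\le\min\{K_j+1,J\}$. Combining (14) and (15) yields
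$$
\begin{aligned}
X_{j+1}&\le X_j-\Big(\frac{7\sigma}8-13q-5\varepsilon^2\Big)b_j-\frac{\sigma^2}{16}K_jd_j+2q\sqrt{a_jd_j}\\
&\le X_j-\frac\sigma2b_j-\frac{\sigma^2}{32}K_jd_j+\frac{32q^2}{\sigma^2K_j}a_j.
\end{aligned}
$$
Since $\gamma a_j\le b_j$ and $\gamma J\le1$, we have $\gamma X_j\le2b_j$. Therefore
$$X_{j+1}+\frac{\sigma^2}{32}(b_j+K_jd_j)\le\Big(1-\frac{\sigma\gamma}8+\frac{32q^2}{\sigma^2K_j}\Big)X_j.$$

Put $\tau=\sigma\nu/16$ and $\omega_j=\rho^je^{\tau j}$. Note that $\eta+\sigma\gamma/8\ge2\tau$ and $q^2/K_j\le\varepsilon^2\nu+q^2\mathbf 1_{\{j+1<J\}}$. For sufficiently small $c$, it follows that
$$\omega_{j+1}X_{j+1}+\frac{\sigma^2}{64}\omega_j(b_j+K_jd_j)\le\exp\Big(\frac{32q^2}{\sigma^2}\mathbf 1_{\{j+1<J\}}\Big)\omega_jX_j.$$
The product of all the exponential factors is at most $\exp(32\varepsilon^2/\sigma^2)\le2$. Hence $\sum_j\omega_j(b_j+K_jd_j)\le C\|y\|^2$, which gives the first part of (16). For the second part, the Cauchy–Schwarz inequality gives
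$$\Big(\sum_j\rho^{j/2}\sqrt{d_j}\Big)^2\le C\|y\|^2\sum_j\frac{e^{-\tau j}}{K_j}\le C\|y\|^2\Big(J+\frac1{J\tau}\Big)\le CJ\|y\|^2,$$
and $q\sqrt J=\varepsilon$. This proves (16).

Now $y^j-W^jy=\sum_{l<j}W^{j-1-l}B_{t+l}y^l$. For a unit vector $w$, (4) gives $\sum_m\|W^mw\|_\Lambda^2\le1/\sigma$. By (8) and (16),
$$\rho^{j/2}|\langle w,y^j-W^jy\rangle|\le\sum_{l<j}\rho^{l/2}\Big(2q\|W^{j-1-l}w\|_\Lambda\sqrt{b_l}+\chi q\sqrt{d_l}\Big)\le C\varepsilon\|y\|.$$
This proves (11), and it also shows that $\rho^{j/2}\|y^j\|\le C\|y\|$.

Finally, define the symmetric matrix $Y_t$ by
$$y^TY_ty=\sum_{j\ge0}\rho^{j+1}\big(\|M_{t+j}y^j\|^2-\|Wy^j\|^2\big).$$
By (13), (16) and the bound on $\|y^j\|$, the series converges absolutely and is at most $C\varepsilon\|y\|^2$ in absolute value. Separating its first term gives $Y_t=\rho(M_t^TM_t-W^2+M_t^TY_{t+1}M_t)$, which is (12). □

The matrices $P_t$ provide a Lyapunov function for the random nonlinear iteration. Put $\theta=\sigma\eta/6$. For a nonnegative random sequence $(H_k)$, define
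$$\mathcal S[H]=\limsup_{k\to\infty}\sum_{t<k}(1-\theta)^{k-1-t}E[H_t]\ \le\ \theta^{-1}\sup_kE[H_k].$$
Iterating the recursion shows that, for nonnegative sequences,
$$E[X_{k+1}+D_k]\le(1-\theta)E[X_k]+E[H_k]\ \text{ for all }k$$
implies
$$\limsup_kE[X_k]\le\mathcal S[H]\quad\text{and}\quad\mathcal S[D]\le\mathcal S[H]. \tag{17}$$

**Lemma 2.5.** *Let $r^0$ be deterministic, and let*
$$r^{k+1}=(W_k-A_k)r^k+e^k+N_kg^k,$$
*where $A_k\in\mathcal A$, $e^k$ and $g^k$ are functions of $z^0,\dots,z^{k-1}$. Then*
$$\limsup_kE\|r^k\|^2\le\frac C\eta\,\mathcal S\big[\|e\|^2\big]+Cq\,\mathcal S\big[\|g\|_\Lambda^2\big].$$

*Proof.* For $A\in\mathcal A$, (12) gives the identity
$$\|(M_k-A)r\|_{P_{k+1}}^2=\|(W-A)r\|^2+\frac{r^TY_kr}\rho-2\langle Ar,(P_{k+1}M_k-W)r\rangle+\langle Ar,Y_{k+1}Ar\rangle.$$
Here $\|A\|\le\kappa\eta$, $1/\rho-1\le2\eta$ and $\|P_{k+1}M_k-W\|\le C\varepsilon$. By (5), the right-hand side is at most
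$$\|r\|_{P_k}^2-(\sigma-C\varepsilon)\eta\|r\|^2-\sigma\|r\|_\Lambda^2\le(1-2\theta)\|r\|_{P_k}^2-\sigma\|r\|_\Lambda^2.$$

Given the past, $N_k(r^k+g^k)$ has mean zero. By (7), its expected squared $P_{k+1}$-norm is at most $12q(\|r^k\|_\Lambda^2+\|g^k\|_\Lambda^2)$. Using $12q\le\sigma$ and Young's inequality with parameter $\theta$, we obtain
$$E\|r^{k+1}\|_{P_{k+1}}^2\le(1-\theta)E\|r^k\|_{P_k}^2+\frac C\eta E\|e^k\|^2+12qE\|g^k\|_\Lambda^2.$$
The claim follows from (17). □

Applying Lemma 2.5 directly to $x^k-x^\bullet$ would not give the sharp order. We first subtract two linear responses, one to the mean perturbation and one to the noise. Let $\widehat M_k=M_k-\chi B_k$, $u^0=w^0=0$, and
$$u^{k+1}=\rho\widehat M_ku^k+B_kx^\bullet,\qquad w^{k+1}=\rho M_kw^k+N_kx^\bullet.$$

**Lemma 2.6.** *For all $k$,*
$$\|u^k\|^2\le Cq^2R^2,\qquad\mathcal S\big[\|u\|_\Lambda^2\big]\le Cq^2\eta R^2/\nu, \tag{18}$$
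$$E\|w^k\|^2\le C\delta_\chi^2R^2,\qquad\mathcal S\big[\|w\|_\Lambda^2\big]\le CqR^2. \tag{19}$$

*Proof.* We have $\widehat M_k=W$ if $\chi=1$, and $\widehat M_k=M_k$ if $\chi=0$. In both cases, (4), (7) and (13) give
$$\|\widehat M_ku\|^2\le\|u\|^2-\frac\sigma2\|u\|_\Lambda^2,\qquad\|\widehat M_ku\|_\Lambda\le2\|u\|_\Lambda .$$
Expanding the square and using (6)–(8) and Young's inequality, we find
$$\|u^{k+1}\|^2\le\rho\|u^k\|^2-\frac\sigma8\|u^k\|_\Lambda^2+Cq\eta R\|u^k\|+Cq^2\eta^2R^2/\nu. \tag{20}$$
The third term on the right is at most $\frac\eta2\|u^k\|^2+Cq^2\eta R^2$. This gives the first bound in (18).

Since $\Pi u^{k+1}=\Pi(\rho\widehat M_k\Pi u^k+B_kx^\bullet)$, inequality (20) also holds with $\Pi u$ in place of $u$. In that version, we use
$$Cq\eta R\|\Pi u^k\|\le\frac{\sigma\nu}{16}\|\Pi u^k\|^2+\frac{Cq^2\eta^2R^2}\nu\le\frac\eta2\|\Pi u^k\|^2+\frac\sigma{16}\|u^k\|_\Lambda^2+\frac{Cq^2\eta^2R^2}\nu.$$
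The second bound in (18) then follows from (17).

For $w$, relations (4), (6), (7) and (12) give
$$E\|w^{k+1}\|_{P_{k+1}}^2\le\rho E\|w^k\|_{P_k}^2-\frac\sigma2E\|w^k\|_\Lambda^2+6q\eta R^2.$$
By (17), this proves the second bound in (19).

The vectors $N_tx^\bullet$ are independent and centered. Writing $j=k-1-t$ and using (6), (7) and (11), we obtain
$$E\|w^k\|^2=\sum_{t<k}\rho^{2j}E\|\Phi_{t+1,j}N_tx^\bullet\|^2\le2\sum_{t<k}\rho^{2j}E\|W^jN_tx^\bullet\|^2+C\varepsilon^2qR^2. \tag{21}$$
Note that $\varepsilon^2q\le\delta_\chi^2$. The blockwise estimate used for (7) gives $E\|Q_tx^\bullet\|^2\le2q^2\|x^\bullet\|_\Lambda^2$. Hence (9) and independence across nodes imply
$$E\|W^jN_tx^\bullet\|^2\le2q\sum_i\|W^jV_ix^\bullet\|^2+4q^2\eta R^2.$$
Moreover, $\sum_j\rho^{2j}W^{2j}=(I-\rho^2W^2)^{-1}\preceq\frac2\sigma(\eta I+\Lambda)^{-1}$. For either rule, (10) and the Cauchy–Schwarz inequality give
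$$\|V_ix^\bullet\|^2_{(\eta I+\Lambda)^{-1}}=\sup_{y\ne0}\frac{\langle y,V_ix^\bullet\rangle^2}{\eta\|y\|^2+\|y\|_\Lambda^2}\le\sum_lW_{il}\|x_i^\bullet-x_l^\bullet\|^2+\frac{\|(\Lambda x^\bullet)_i\|^2}\eta.$$
By (6), the sum of these quantities over $i$ is at most $C\eta R^2$. The last sum in (21) is therefore at most $C(\eta q+q^2)R^2$. □

*Proof of Theorems 2.1(a) and 2.2(a).* By (1),
$$x^{k+1}-x^\bullet=(W_k-A_k)(x^k-x^\bullet)+(B_k+N_k)x^\bullet,$$
where $A_k\in\mathcal A$ is determined by $x^k$. Thus $r^k=x^k-x^\bullet-u^k-w^k$ satisfies the recursion of Lemma 2.5, with
$$g^k=u^k+w^k,\qquad e^k=\chi B_ku^k+(\eta\widehat M_k-A_k)u^k+(\eta M_k-A_k)w^k.$$
By (7), $\|e^k\|^2\le C(\chi q^2\|u^k\|_\Lambda^2+\eta^2\|u^k\|^2+\eta^2\|w^k\|^2)$. Lemmas 2.5 and 2.6 give
$$\limsup_kE\|r^k\|^2\le C\Big(\frac{\chi q^4}\nu+\delta_\chi^2+q^2\Big)R^2\le C\delta_\chi^2R^2.$$
Adding the bounds on $u^k$ and $w^k$ completes the proof. □

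### 2.4 Construction of the worst-case instances

All examples use $s=1$ and $f_i(x)=\frac\mu2(x-d_i)^2$, for a data vector $d\in\mathbb R^n$. Then
$$R=\|\Pi d\|\le\|d\|,\qquad x^\bullet=\eta(\eta I+\Lambda)^{-1}d .$$
In particular, $\|x^\bullet\|\le\|d\|$, and $x^\bullet$ has the same average as $d$. Every example has $W_{ii}\ge1/3$. Hence $\lambda_n\ge-1/3$, and Assumption 2.1(b) holds. The constants in this subsection are absolute.

*Proof of Theorem 2.2(b).* Take $n=2$, $W_{12}=\eta/2$, $d=(1,-1)$ and $x^0=x^\bullet=(1/2,-1/2)$. The spectral gap is $\eta$, and $R=\sqrt2$. Put $\Delta^k=x_1^k-x_2^k-1$ and $t_k=(\xi_{12}^k+\xi_{21}^k)/2$. For either rule, induction shows that $\Delta^k\ge0$ and
$$\Delta^{k+1}=(1-\eta-\eta t_k)\Delta^k+\eta(1-t_k)\ge(1-2\eta)\Delta^k+\frac\eta2(1-z_1^k).$$
Taking first and second moments gives
$$\liminf_kE[\Delta^k]\ge q/4,\qquad\liminf_kE[(\Delta^k)^2]\ge\eta q/16. \tag{22}$$
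The claim follows from $\|x^k-x^\bullet\|\ge\Delta^kR/2$. □

From now on the rule is unidirectional. The mean $y^k=E[x^k]$ obeys
$$y^{k+1}=(M_k-\eta I)y^k+\eta d .$$
For a trial sequence $U^k$, define the residual $\mathrm{res}^k=(M_k-\eta I)U^k+\eta d-U^{k+1}$. If $\eta\le1/3$, the matrix $M_k-\eta I$ is nonnegative with row sums $\rho$. Consequently,
$$\limsup_k\|y^k-U^k\|_\infty\le\eta^{-1}\sup_k\|\mathrm{res}^k\|_\infty, \tag{23}$$
$$\mathrm{res}^k\ge0\text{ for all }k\quad\Longrightarrow\quad\liminf_k\,(y_i^k-U_i^k)\ge0\text{ for all }i. \tag{24}$$

For integers $r$ and $k$, define the wave schedule and its speed by
$$p_r^k=\begin{cases}1-q,&r\equiv k\pmod3,\\1,&\text{otherwise,}\end{cases}\qquad v=\frac{q^2}{9+3q+q^2}\in\Big[\frac{q^2}{13},\frac1{13}\Big]. \tag{25}$$

**Lemma 2.7.** *There is a 3-periodic sequence $h_j\in[-q,0]$ such that $\ell_r^k=r+h_{r-k}$ satisfies $0<\ell_{r+1}^k-\ell_r^k\le3/2$ and*
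$$\ell_r^k+\frac13\sum_{r'=r\pm1}p_{r'}^k(\ell_{r'}^k-\ell_r^k)=\ell_r^{k+1}-v. \tag{26}$$

*Proof.* Let $Z=9+3q+q^2$ and
$$(g_0,g_1,g_2)=\frac3Z\,(3-q,\ 3+2q+q^2,\ 3+2q).$$
These numbers lie in $(0,3/2]$ and sum to 3. Set $h_0=0$ and $h_{j+1}=h_j+g_j-1$, with indices modulo 3. Then $h_1=-q(6+q)/Z$ and $h_2=-q(3-q)/Z$ lie in $[-q,0]$. For $r-k\equiv0,1,2$, respectively, (26) says that
$$2g_2+g_0,\qquad(2+q)g_0+g_1,\qquad2g_1+(1-q)g_2$$
equal $3(1-v)=3(9+3q)/Z$. Substitution verifies all three identities. □

*Proof of Theorem 2.1(b).* It suffices to obtain each of the three terms of $\delta$, truncated at 1.

*The first two terms.* Take $n=2$, $W_{12}=1/2$, $d=(1,-1)$, $x^0=0$, $p_1^k=1$ and $p_2^k=1-q$. The spectral gap is 1. The sum $T^k=x_1^k+x_2^k$ and the difference $D^k=x_1^k-x_2^k$ satisfy
$$T^{k+1}=\rho T^k+\frac{1-z_2^k}2D^k,\qquad D^{k+1}=\Big(\frac{1-z_2^k}2-\eta\Big)D^k+2\eta.$$
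By induction, $0\le D^k\le2$ and $T^k\ge0$. Also, $E[D^k]\to2\eta/(1+\eta-q/2)\ge\eta$. Therefore
$$\liminf_kE[T^k]\ge\frac q2,\qquad\liminf_kE[(T^k)^2]\ge\frac{q\eta^2}{4(1-\rho^2)}\ge\frac{\eta q}8.$$
Since $\|x^k-x^\bullet\|\ge T^kR/2$, we get $\mathcal E\ge c(q+\sqrt{\eta q})R$.

*The third term.* Let $C_0\ge3$ be a large absolute constant. If $q\le C_0\sqrt\nu$, then $q^2/\sqrt\nu\le C_0q$, and the preceding example suffices. Suppose therefore that $q>C_0\sqrt\nu$, so that $\nu<1/9$.

Take the path on $n=\lfloor\nu^{-1/2}\rfloor\ge3$ nodes, with edge weights $1/3$ and schedule (25). Put $\vartheta=\pi/n$. The spectral gap $\lambda=\frac43\sin^2(\vartheta/2)$ satisfies
$$\nu\le\lambda\le\vartheta^2\le4\pi^2\nu.$$
Let $\varphi_r$ and $\varphi'_r$ be the value and the derivative of $\cos(\vartheta(t-1/2))$ at $t=r$. Then $\Lambda\varphi=\lambda\varphi$. Choose
$$\eta d=(\eta+\lambda)\varphi+v\varphi',\qquad U_r^k=\varphi_r+h_{r-k}\varphi'_r.$$
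We have $d_1\ne d_n$, so $R>0$.

We claim that, uniformly in $r$ and $k$,
$$(M_kU^k)_r-U_r^{k+1}=-\lambda\varphi_r-v\varphi'_r+O(q\vartheta^2). \tag{27}$$
For an interior node $r$ and $r'=r\pm1$,
$$U_{r'}^k-U_r^k=\varphi'_r(\ell_{r'}^k-\ell_r^k)+\big[\varphi_{r'}-\varphi_r-(r'-r)\varphi'_r\big]+O(q\vartheta^2).$$
Also, $U_r^k-U_r^{k+1}=\varphi_r'(\ell_r^k-\ell_r^{k+1})$. By (26), the terms containing $\ell$ contribute $-v\varphi'_r$. The two brackets are $O(\vartheta^2)$ and carry weights $1/3+O(q)$, so they contribute $-(\Lambda\varphi)_r+O(q\vartheta^2)$.

At an end node, the derivative is $O(\vartheta^2)$ along the whole incident edge. Both sides of (27) then equal $-(\Lambda\varphi)_r+O(q\vartheta^2)$. This proves the claim.

Since $\eta\le\vartheta^2$, (27) gives $\|\mathrm{res}^k\|_\infty\le Cq\vartheta^2$. The average of $U^k$ is at most $q\vartheta$ in absolute value. By (23), the average of $y^k$ is therefore asymptotically at most $Cq\vartheta^2/\eta$ in absolute value. In contrast, the average of $x^\bullet$ has absolute value
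$$\frac v{\eta n}\Big|\sum_r\varphi'_r\Big|=\frac{v\vartheta}{\eta n\sin(\vartheta/2)}\ge\frac{2v\vartheta}{\pi\eta}.$$
For large $C_0$, we have $Cq\vartheta\le v/\pi$. Using $R\le\|d\|\le\sqrt n\,(2\vartheta^2+v\vartheta)/\eta$, we conclude that
$$\liminf_k\frac{E\|x^k-x^\bullet\|}R\ge\frac{v}{\pi(2\vartheta+v)}\ge c\min\Big\{1,\frac{q^2}{\sqrt\nu}\Big\}.\qquad\square$$

In the last construction, the wave carries the data of a few nodes into successively larger groups of nodes.

*Proof of Theorem 2.1(c).* Here $\nu\le q^4/14641$.

*The network.* Take $H\ge2$ layers, of sizes $m_1=\lceil2/v\rceil$ and $m_{r+1}=\lfloor(1+v)m_r\rfloor$. Thus
$$1+v/2\le m_{r+1}/m_r\le1+v.$$
Join every node of layer $r$ to every node of layer $r+1$, with weight $1/(3m_{r+1})$. A node of layer $r$ gives total weight $1/3$ to the next layer and $m_{r-1}/(3m_r)\in[(1-v)/3,1/3]$ to the previous layer, whenever these layers exist. Nodes in layer $r$ use the probabilities $p_r^k$ of (25). Let $d$ be the indicator of layer 1.

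*The spectral gap.* On vectors that sum to zero within each layer, $\Lambda$ acts diagonally, with entries at least $(1-v)/3$. The orthogonal complement consists of the vectors with a constant value $x_r$ on each layer $r$. For these,
$$\|x\|_\Lambda^2=\frac13\sum_{r<H}m_r(x_{r+1}-x_r)^2.$$
The numbers $t_r=\sqrt{m_r}\,|x_r-x_H|$ satisfy
$$t_r\le\sqrt{m_r}\,|x_{r+1}-x_r|+(1+v/2)^{-1/2}t_{r+1},\qquad r<H.$$
Since $1-(1+v/2)^{-1/2}\ge v/5$, the triangle inequality gives $\|\Pi x\|\le\|t\|\le5\sqrt3\,\|x\|_\Lambda/v$. The gap is therefore at least $v^2/75\ge q^4/12675\ge\gamma$.

*The mean trajectory.* Put $\vartheta=4\eta/v\le1/2$. Let $U^k$ take the value $U_r^k=\eta\exp(-\vartheta\ell_r^k)$ on layer $r$, and regard $\ell^k$ as constant on layers in the same way.

For $r\ge2$, compare $(M_k\ell^k)_r$ with the left-hand side of (26). The smaller weight on the previous layer adds at most $(v/3)(3/2)$. At $r=H$, a positive term is also omitted. Hence
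$$(M_k\ell^k)_r\le\ell_r^{k+1}-v/2.$$
Jensen's inequality and $U_r^k\le e^{\vartheta}U_r^{k+1}\le2U_r^{k+1}$ now give
$$(M_kU^k)_r\ge e^{2\eta}U_r^{k+1}\ge U_r^{k+1}+\eta U_r^k.$$
The residual is thus nonnegative on the layers $r\ge2$. It is nonnegative on layer 1 because $U_1^{k+1}\le\eta$. By (24), every node satisfies $\liminf_ky_i^k\ge\eta e^{-\vartheta H}$.

Since $n\ge(1+v/2)^H\ge e^{2vH/5}$, we have $e^{-\vartheta H}\ge n^{-10\eta/v^2}\ge n^{-1700\eta/q^4}$. Both $R$ and $\|x^\bullet\|$ are at most $\sqrt{m_1}\le\sqrt{27}/q$. Therefore
$$\liminf_kE\|x^k-x^\bullet\|\ge\eta\,n^{1/2-1700\eta/q^4}-\sqrt{27}/q.$$
As $\sqrt{27}<6$, this implies (3) for all large $H$. □

## 3 Results and Discussion

### 3.1 Comparison with the earlier bound

The factor $q^2$ in Theorem 2.1(c) of [1] cannot hold as printed. In the example for Theorem 2.2(b), the iterates remain in $[-1,1]^2$, so the hypotheses of that result hold with $C_1=\sqrt2$. Its bound on the limiting expected error is $4\sqrt2\,q^2/\eta$, whereas (22) gives an error of at least $q/(4\sqrt2)$. These conflict when $q<\eta/32$.

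The extra factor $q$ enters through the constant $C_e$ in Lemma 2.4 of [1]. Without it, the bound is $2nC_1q/\eta$. Parts (a) and (b) of Theorem 2.1 in [1] are unaffected.

In the equal-probability setting of [1], and for $q\le c$, Theorem 2.2 replaces this bound by one of order $(q+\sqrt{\eta q})R$. This order is optimal over all networks. The factors $n$ and $1/\eta$ disappear, as does the boundedness assumption.

For unequal probabilities, Theorem 2.1(c) shows that a power of $n$ is unavoidable once $q\ge11\nu^{1/4}$. Its limiting exponent $1/2$ is the largest possible for the costs of Subsection 2.4 when all $W_{ii}\ge\eta$. Indeed, every coordinate of $x^k$ then approaches the interval $[\min_i d_i,\max_i d_i]$, which contains all coordinates of $x^\bullet$. Hence $\mathcal E\le\sqrt{2n}\,R$.

### 3.2 Comparison of unidirectional and bidirectional communication

Suppose that a floor of at most $\zeta R$ is required on every instance, where $\zeta\le c$. For the unidirectional rule, Theorem 2.1 shows that the largest tolerable $q$ has order
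$$\min\big\{\zeta,\ \zeta^2/\eta,\ \sqrt\zeta\,(\eta+\gamma)^{1/4}\big\}.$$
For the bidirectional rule, the first two restrictions suffice. On poorly connected networks, a smaller step size can therefore make the unidirectional rule less tolerant of failures.

When $11\nu^{1/4}\le q\le c$, the two rules separate on the same networks, costs and transmissions. The bidirectional floor is $O(q)R$, while the unidirectional floor divided by $R$ is unbounded in $n$. Discarding some received messages thus improves the floor by an unbounded factor. Since $\|x^\bullet-\mathbf 1\otimes x^*\|\le R$, an unbounded separation also holds for the distance to the solution of the original problem. Long-run transmission frequencies do not reveal the effect, because they equal $1-q/3$ at every node.

## 4 Conclusions

Under Assumption 2.1 and for $q\le c(\alpha\mu+\gamma)^{1/4}$, we determined the worst-case error floor of the unidirectional distributed gradient method up to constants. Unequal, time-varying probabilities add a term of order $q^2/\sqrt{\alpha\mu+\gamma}$. Once this term exceeds a large constant, no bound on the relative floor is independent of the network size. For $q$ below a constant, balanced communication avoids both effects.

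We did not optimize the dependence on the condition number and the stability margin, and the exact constant in the threshold remains open. Second order methods and probabilities that depend on the past are outside the present analysis.
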